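# Sharp Generalization Bounds for Contractive ReLU Implicit Networks: The Schatten Exponent Acts as Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit network outputs the fixed point of a parameterized contraction. The covering number bound of Wu Fung and Berkels, after a correction, controls its generalization error through the number of parameters $p$ and the logarithm of $1/(1-L_x)$, where $L_x$ is the contraction factor. We determine how far this bound can be improved for the ReLU layer with $k$ neurons and $m$ inputs. If the recurrent matrix has Frobenius norm at most one, the optimal bound valid for all $L_x<1$ is $\sqrt{km\log k/N}$, so the $k^2$ recurrent weights do not count. At any larger radius it is $\sqrt{pk/N}$. More generally, for $q\le k^{0.99}$, the unit ball of the Schatten $q$-norm has the same capacity, up to constants, as feedforward networks with $\lceil q/2\rceil$ hidden layers and unbounded weights. For spectrally normalized and monotone networks, the logarithm is necessary until it reaches $k$.

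## 1 Introduction

An implicit network [El Ghaoui et al., 2021], or deep equilibrium model [Bai et al., 2019], replaces a stack of layers by a fixed point equation. In the standard single-layer model, an input $d\in\mathbb R^m$ is mapped to $h_\theta(d)\in\mathbb R^n$ by

$$
x^\star=\sigma(Wx^\star+Ud+b)\in\mathbb R^k,\qquad h_\theta(d)=\pi(\phi x^\star). \tag{1}
$$

Here $\sigma$ is the ReLU, and $\pi(y)=y/\max\{1,\|y\|\}$ keeps the output bounded. The vector $\theta=(\phi,W,U,b)$ has $p=k(k+m+n+1)$ entries.

Wu Fung and Berkels [2024], cited below as [WB], bound the generalization error of general contractive implicit networks from $N$ samples. Their covering argument omits a factor $\sqrt N$ (see Section 5.3). With that factor restored, it gives an error of order

$$
\sqrt{\frac pN\,\log\frac{e}{1-L_x}} \tag{2}
$$

for (1), when the inputs and $\theta$ have Euclidean norm $O(1)$. It is natural to ask whether all $p$ parameters matter, and whether the bound must diverge as $L_x\to1$. Wu Fung and Berkels also leave open a comparison with explicit networks of equivalent depth.

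### 1.1 Our Contribution

We show that the answers depend sharply on the norm used to bound $W$. In each row below, the best possible bound has order $\sqrt{D/N}$. We prove the upper bound, and a matching lower bound for every learning algorithm. Write $\lambda=\log\frac1{1-L_x}$.

| Constraint on the contraction $W$ | $D$, up to absolute constants |
|---|---|
| Frobenius norm $\le1$ | $km\log k$ |
| Frobenius norm $\le C$, for any $C>1$ | $pk$ |
| Schatten $q$-norm $\le1$, with $2<q\le k^{0.99}$ | $pq\log k$ |
| Spectral norm $\le L_x$, with $\lambda\ge c_0\log p$ | $p\min\{\lambda,k\}$ |

For fixed $m$, the first two rows give a jump from $\sqrt p\log p$ to $p^{3/2}$ at radius exactly one. This is also the radius at which the assumptions of [WB] stop admitting the single-layer model.

The main idea is to solve the leading singular direction of $W$ exactly. What remains converges in $O(q)$ steps when $L_x$ is close to one. For $q=2$, it can also be compressed to low rank with an error independent of $L_x$.

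**Table 1: Nomenclature**

| | |
|---|---|
| $m,k,n$: input, state and output dimensions | $p,N$: numbers of parameters and samples |
| $s_1\ge s_2\ge\cdots$: singular values of $W$ | $\Vert W\Vert_{S_q}=(\sum_i s_i^q)^{1/q}$: Schatten norm |
| $\Vert\cdot\Vert_F,\ \Vert\cdot\Vert_{\rm op}$: the cases $q=2,\ q=\infty$ | $\Vert\cdot\Vert$: Euclidean norm of a vector |
| $\mathbf e_i$: standard basis vector | $\lesssim,\ \asymp$: relations up to absolute constants |

## 2 Related Work

**Implicit Networks.** The closest work is [WB]. Pabbaraju et al. [2021] give margin bounds for the monotone networks of Winston and Kolter [2020]. These bounds deteriorate as the monotonicity parameter vanishes. Gao and Gao [2022] study over-parameterized implicit networks in the kernel regime. We know of no earlier matching bounds for the classes above.

**Norm-Bounded and Unrolled Networks.** Golowich et al. [2018], Sellke [2023] and Shamir [2026] prove width-independent bounds for feedforward networks. Behboodi et al. [2022] prove a bound for unrolled networks that is logarithmic in depth. Unrolling (1) does not give a bound uniform in $L_x$, because both the depth and the norm of the state can be of order $1/(1-L_x)$. Golowich et al. also use the fact that a matrix whose Schatten and spectral norms are close is nearly of rank one. Truncation along principal directions of the sample is a common device, used for instance by Shamir. Our difficulty is that the feedback loop may amplify the truncation error without bound.

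**Capacity of Feedforward Networks.** We count sign patterns in rounds, following Goldberg and Jerrum [1995] and Bartlett et al. [1998, 2019]. Our $O(pk)$ upper bound is a direct adaptation of their method. Our shattered sets use the bit extraction of Bartlett et al., the sawtooth maps of Telgarsky [2016], and a theorem of Csikós et al. [2019]. El Ghaoui et al. [2021] write feedforward networks as triangular implicit models and rescale them by homogeneity. We add one amplifying neuron and compute its cost in each Schatten norm.

## 3 Preliminaries

Let $S=\{(d_i,y_i)\}_{i=1}^N$ be an i.i.d. sample. Let $\mathcal L(h)$ and $\hat{\mathcal L}(h)$ be the expected and empirical values of $\ell(h(d),y)$. With independent uniform signs $\epsilon_i$, put

$$
\mathcal R_S(\ell\circ\mathcal H)=\mathbb E_\epsilon\sup_{h\in\mathcal H}\frac1N\sum_{i}\epsilon_i\,\ell(h(d_i),y_i),\qquad \|h\|_S^2=\frac1N\sum_i\|h(d_i)\|^2 .
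$$

We write $\mathcal N(\mathcal H,\gamma)$ for the smallest size of a $\gamma$-cover of $\mathcal H$ in $\|\cdot\|_S$ with centers in $\mathcal H$.

**Definition 1 (Capacity).** Let $\operatorname{cap}(\mathcal H)$ be the supremum of $N\,\mathcal R_S(\ell\circ\mathcal H)^2$ over all $N$, all samples with $\|d_i\|\le1$, and all losses that are 1-Lipschitz in the first argument. Let $\operatorname{sh}(\mathcal H)$ be the largest number of inputs in the unit ball on which $\mathcal H$ fits every labeling by $\{0,\mathbf e_1\}$ exactly. We say that $\mathcal H$ has *capacity of order $D$* if $\operatorname{sh}(\mathcal H)\gtrsim D$ and $\operatorname{cap}(\mathcal H)\lesssim D$.

We use three known results.

**Theorem 1 (from Shalev-Shwartz and Ben-David [2014], Theorem 26.5).** *If $\ell$ is 1-Lipschitz and $|\ell|\le C_\ell$, then with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

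$$
\mathcal L(h)\le\hat{\mathcal L}(h)+2\sqrt{\operatorname{cap}(\mathcal H)/N}+4C_\ell\sqrt{2\log(4/\delta)/N}.
$$

**Theorem 2 (Warren [1968]; Goldberg and Jerrum [1995]).** *A list of $t\ge\nu$ real polynomials of degree at most $B\ge1$ in $\nu$ variables attains at most $(8eBt/\nu)^\nu$ sign vectors in $\{-,0,+\}^t$.*

**Theorem 3 (Csikós et al. [2019]).** *For $m\ge4$ and $\kappa\ge2$, unions of $\kappa$ half-spaces shatter a set of $\gtrsim m\kappa\log\kappa$ points in $\mathbb R^m$.*

## 4 Capacity of Implicit Networks

We give the assumptions and lemmas first and then the main theorem. The proofs are in Appendix A.

**Assumption 1 (Normalization).** The inputs satisfy $\|d\|\le1$. The parameters satisfy $\|U\|_F,\|b\|,\|\phi\|_F\le1$ and $\|W\|_{\rm op}<1$.

**Assumption 2 (Dimensions).** We have $m\ge4$ and $1\le n\le\min\{k,m\}$, and $k$ exceeds an absolute constant.

For $1\le q\le\infty$, $C>0$ and $L_x\le1$, let $\mathcal H(q,C,L_x)$ be the class of networks (1) that satisfy Assumption 1 together with

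$$
\|W\|_{S_q}\le C,\qquad \|W\|_{\rm op}\le L_x .
$$

The choice $L_x=1$ allows every contraction factor below one. Put $\mathcal H_q=\mathcal H(q,1,1)$, and let $\mathcal H_q^r$ be its subclass with $\operatorname{rank}W\le r$.

The first lemma is standard. It shows that a class with capacity of order $D$ has optimal rate $\sqrt{D/N}$.

**Lemma 1 (Consequences of Shattering).** *Let $1\le M\le\operatorname{sh}(\mathcal H)$, $N\ge M$ and $\ell(\hat y,y)=\|\hat y-y\|$.*

*(a) $\operatorname{cap}(\mathcal H)\ge M/4$.*

*(b) There is a finitely supported distribution, independent of $N$, with the following property. With probability at least $1-e^{-M/32}$, some empirical risk minimizer $h\in\mathcal H$ has $\mathcal L(h)-\hat{\mathcal L}(h)\ge\frac18\sqrt{M/N}$.*

*(c) For every learning algorithm, there is a distribution on which its expected loss exceeds $\inf_{\mathcal H}\mathcal L$ by at least $\frac1{16}\sqrt{M/N}$.*

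For the upper bounds, split off a leading singular pair:

$$
W=s_1uv^\top+E,\qquad u^\top E=0,\qquad Ev=0,\qquad \|E\|_{\rm op}=s_2. \tag{3}
$$

Let $F(a)$ be the solution of the rank-one equation $x=\sigma(s_1uv^\top x+a)$. Put $Q=I-vv^\top$ and $z=Ud+b$.

**Lemma 2 (Rank-One Splitting).** *If $a-a'\perp u$, then $\Delta=F(a)-F(a')$ satisfies*

$$
\|Q\Delta\|\le\|a-a'\|,\qquad \|\Delta\|\le\frac{\|a-a'\|}{\sqrt{1-s_1^2}}. \tag{4}
$$

*The iterates $x^0=0$, $x^{j+1}=F(Ex^j+z)$ satisfy*

$$
\|x^j-x^\star\|\le2s_2^{\,j}(1-s_1)^{-3/2}\qquad(j\ge1). \tag{5}
$$

In $\mathcal H_q$ we have $s_2^q\le q(1-s_1)$. So when $s_1$ is close to one, $O(q)$ steps overcome the last factor in (5). In $\mathcal H_2$ we also have $\|E\|_F\le\sqrt{1-s_1^2}$, which cancels the denominator in (4) exactly. This cancellation gives the next lemma.

**Lemma 3 (Compression Uniform in the Contraction Factor).** *Let $h\in\mathcal H_2$, let $S$ be any sample, and put $\rho_r=\inf\{\|h-h'\|_S:h'\in\mathcal H_2^{r+3}\}$. Then*

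$$
\rho_r\le\frac{42}{\sqrt r}\quad(r\ge1),\qquad \sum_{j\ge0}2^{j/2}\rho_{2^j}\le300 .
$$

These are absolute errors, although $\|x^\star\|$ can be of order $1/(1-s_1)$.

**Lemma 4 (Covering Numbers).** *For every sample and $0<\gamma\le1$:*

*(a) $\log\mathcal N(\mathcal H(\infty,1,L_x),\gamma)\lesssim p\,(\lambda+\log(k/\gamma))$ for $L_x<1$.*

*(b) $\log\mathcal N(\mathcal H_\infty,\gamma)\lesssim p\,(k+\log(1/\gamma))$.*

*(c) $\log\mathcal N(\mathcal H_q^r,1/k)\lesssim q\,k(m+r)\log k$ for $1\le q\le k$ and $r\ge1$.*

For the lower bounds, a *feedforward network with $J$ hidden layers* is a scalar function $f(d)=w_{J+1}$, where

$$
w_1=\sigma(U_1d+b_1),\qquad w_j=\sigma(V_jw_{j-1}+U_jd+b_j)\quad(2\le j\le J+1).
$$

Its weights are arbitrary. Its *size* is its number of neurons, including the output. Define

$$
K_1=\max\Big\{1,\Big(\sum_j\big(\|U_j\|_F^2+\|b_j\|^2\big)\Big)^{1/2}\Big\},\qquad K_j=\max\{1,\|V_j\|_F\}\ \ (j\ge2),
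$$

and put $K=K_1\cdots K_{J+1}$.

**Lemma 5 (Embedding).** *Let $f$ have size at most $k$. Let $0<\beta\le\frac12$ and $\eta=\beta^{2(J-1)}/(4K^2)$. Then $\min\{f,1\}\mathbf e_1$ is a network (1) that satisfies Assumption 1 and*

$$
s_1^2\le1-\eta,\qquad s_2\le\beta,\qquad \sum_{i\ge2}s_i^2\le(J-1)\beta^2 .
$$

*Consequently, this function belongs to $\mathcal H_q$ whenever $J\le\lceil q/2\rceil$. It belongs to $\mathcal H(q,C,1)$ for all $J$ and $q$ whenever $C>1$.*

**Lemma 6 (Shattered Sets).** *In each case below, feedforward networks of size at most $k$ fit every $\{0,1\}$ labeling of some $M$ points in the unit ball.*

*(a) $J=1$ and $M\gtrsim km\log k$.*

*(b) $J\le2$ and $M\gtrsim p\log k$.*

*(c) $J=\tau+4$, $M\gtrsim pr\tau$ and $\log K\lesssim r\tau+\log p$, for any integers $r,\tau\ge1$ with $3^r\tau\le k/4$.*

Together these lemmas give the main theorem.

**Theorem 4 (Capacity of Schatten Balls).** *Under Assumptions 1 and 2, the following hold.*

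*(i) For $1\le q\le2$, the class $\mathcal H_q$ has capacity of order $km\log k$.*

*(ii) For $2<q\le\infty$ and $J=\min\{\lceil q/2\rceil,k\}$,*

$$
pJ\log(ek/J)\lesssim\operatorname{sh}(\mathcal H_q)\le4\operatorname{cap}(\mathcal H_q)\lesssim p\min\{J\log k,\ k\}.
$$

*In particular, the capacity has order $pq\log k$ for $2<q\le k^{0.99}$, and order $pk$ for $q\ge k$.*

*(iii) For every $q$ and every $C>1$, the class $\mathcal H(q,C,1)$ has capacity of order $pk$.*

All implied constants are absolute. In particular, those in (iii) do not depend on $C$.

The theorem identifies an equivalent explicit depth. The class $\mathcal H_q$ contains every clipped feedforward network of size $k$ with $\lceil q/2\rceil$ hidden layers. For $q\le k^{0.99}$, the rest of $\mathcal H_q$ increases the capacity by at most a constant factor.

For $k^{0.99}<q<k$, the two sides of (ii) may differ, by a factor of at most $O(\log k)$. Bartlett et al. [2019] have a similar gap for very deep feedforward networks.

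## 5 Example Architectures

### 5.1 Single Layer in a Euclidean Ball

Assumptions 3 and 4 of [WB] require contractivity throughout a centered Euclidean ball of parameters $(W,U,b)$. A ball of radius $C$ contains $(C\mathbf e_1\mathbf e_1^\top,0,0)$, so this forces $C<1$. With our normalization of the inputs and the final layer, their single-layer class therefore lies in $\mathcal H_2$. The same is true if $W$, $U$ and $b$ each have Euclidean norm at most one, which is how they obtain $C_{\rm params}\le\sqrt3$ in their experiments.

By Theorems 1 and 4, with probability at least $1-\delta$, all these networks satisfy

$$
\mathcal L(h)-\hat{\mathcal L}(h)\lesssim\sqrt{\frac{km\log k}{N}}+C_\ell\sqrt{\frac{\log(4/\delta)}N}.
$$

Compared with (2), both the $k^2$ term and the contraction factor have disappeared.

### 5.2 Spectrally Normalized Network

Outside the Frobenius unit ball, the logarithm in (2) is necessary.

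**Theorem 5 (Dependence on the Contraction Factor).** *There is an absolute constant $c_0\ge1$ with the following property. If $L_x<1$ and $\lambda\ge c_0\log p$, then $\mathcal H(\infty,1,L_x)$ has capacity of order $p\min\{\lambda,k\}$. If also $\lambda\le\sqrt k$, then the subclass $\mathcal H(2,2,L_x)$ already has capacity of order $p\lambda$.*

### 5.3 Monotone Equilibrium Network

Fix $0<\mu\le1$ and $\alpha=\mu/16$. Let $\mathcal H_{\rm MON}(\mu)$ consist of the maps $d\mapsto\pi(\phi x^\star)$, where

$$
x^\star=\sigma\big((I-\alpha G)x^\star+\alpha(Ud+b)\big),\qquad G=\mu I+A^\top A-B+B^\top .
$$

Here $A,B\in\mathbb R^{k\times k}$, the tuple $(A,B,U,b)$ ranges over the whole Euclidean unit ball, and $\|\phi\|_F\le1$.

**Corollary 1 (Monotone Networks).** *If $\log(1/\mu)\ge(c_0+2)\log p$, then $\mathcal H_{\rm MON}(\mu)$ has capacity of order $p\min\{\log(1/\mu),k\}$.*

**Remark 1.** The complexity term printed in [WB, Theorem 3] is

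$$
8L_\ell C_{\rm out}\sqrt{\frac pN\log\Big(e\Big(1+\frac{4\hat LC_{\rm params}}{\sqrt N\,C_{\rm out}}\Big)\Big)} .
$$

Here $L_\ell$ is the Lipschitz constant of the loss, $\hat L$ is that of the output with respect to the parameters, and $C_{\rm out},C_{\rm params}$ bound the outputs and parameters. The logarithm tends to one as $N\to\infty$.

As a bound uniform over the parameters, this cannot hold. Take $m=4$, $n=1$, $\mu=e^{-k}$ and $k$ large. The class $\mathcal H_{\rm MON}(\mu)$, with the loss and distribution of Lemma 1(b), meets all four assumptions of [WB]. It has $C_{\rm out}=1$ and at most $2p$ parameters. For large $N$ the printed bound is $O(\sqrt{p/N})$, while Lemma 1(b) gives an error $\gtrsim\sqrt{pk/N}$ with high probability.

The cause is that the map from the parameters to the $N$ stacked outputs has Lipschitz constant $\sqrt N\hat L$, whereas [WB, Lemma 4] uses $\hat L$. Restoring the factor cancels the $\sqrt N$ inside the logarithm and gives (2).

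## 6 Conclusion

For ReLU implicit networks, the corrected bound (2) is attained at Frobenius radius two in the range of Theorem 5. At radius one it can be replaced by a bound that involves neither the number of recurrent weights nor the contraction factor. In Schatten unit balls, the exponent determines an equivalent feedforward depth.

Our lower bounds use worst-case data and contraction factors near one. They do not determine the capacity at a fixed value such as $L_x=0.9$. Smooth activations and the logarithmic gap in Theorem 4(ii) are also not settled here.

---

# Supplementary Materials

## A Proofs

Throughout, Assumption 1 gives $\|z\|\le2$ and $\|x^\star\|\le2/(1-s_1)$. The maps $\sigma$ and $\pi$ are 1-Lipschitz. We write $[j]=\{1,\dots,j\}$.

### A.1 Proof of Lemma 1

(a) Use $M$ shattered inputs with $y_i=0$. The loss vectors include all of $\{0,1\}^M$, so $\mathcal R_S\ge1/2$.

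(b) Let $d$ be uniform on the shattered inputs, and let $y$ be independent and uniform on $\{0,\mathbf e_1\}$. Let $Z_j$ be the number of labels $\mathbf e_1$ minus the number of labels $0$ observed at the $j$th input. A network that fits the majority labels minimizes the empirical loss, and it satisfies

$$
\mathcal L-\hat{\mathcal L}=\frac1{2N}\sum_{j=1}^M|Z_j| .
$$

We have $\mathbb EZ_j^2=N/M$ and $\mathbb EZ_j^4\le4(N/M)^2$. Hölder's inequality gives $\mathbb E|Z_j|\ge\frac12\sqrt{N/M}$, so the mean gap is at least $\frac14\sqrt{M/N}$. Changing one observation changes the gap by at most $1/N$. McDiarmid's inequality gives the claim.

(c) We use Assouad's argument. Let $\eta=\frac18\sqrt{M/N}$. For $\omega\in\{0,1\}^M$, give the $j$th input the label $\omega_j\mathbf e_1$ with probability $\frac12+\eta$, and the other label otherwise.

Projecting a prediction onto the segment $[0,\mathbf e_1]$ does not increase its loss. Predictions $t_j\mathbf e_1$ with $t_j\in[0,1]$ have excess loss $\frac{2\eta}M\sum_j|t_j-\omega_j|$.

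If two vectors $\omega$ differ in one entry, the laws of the samples have Kullback–Leibler divergence

$$
\frac NM\,2\eta\log\frac{1+2\eta}{1-2\eta}\le\frac16 .
$$

By Pinsker's inequality their total variation distance is below $1/2$. Hence $\mathbb E|t_j-\omega_j|\ge1/4$ for uniform $\omega$, and the average excess loss is at least $\eta/2$. ∎

### A.2 Proof of Lemma 2

Since $\sigma$ is 1-Lipschitz and $a-a'\perp u$,

$$
(v^\top\Delta)^2+\|Q\Delta\|^2=\|\Delta\|^2\le\|s_1uv^\top\Delta+a-a'\|^2=s_1^2(v^\top\Delta)^2+\|a-a'\|^2 .
$$

Thus $(1-s_1^2)(v^\top\Delta)^2+\|Q\Delta\|^2\le\|a-a'\|^2$, which gives (4).

Next, $x^\star=F(Ex^\star+z)$, the range of $E$ is orthogonal to $u$, and $E=EQ$. The first inequality in (4) therefore gives

$$
\|E(x^{j+1}-x^\star)\|\le s_2\|E(x^j-x^\star)\| .
$$

Hence $\|E(x^{j-1}-x^\star)\|\le s_2^j\|x^\star\|\le2s_2^j/(1-s_1)$. The second inequality in (4), with $1-s_1^2\ge1-s_1$, yields (5). ∎

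### A.3 Proof of Lemma 3

Since $\|W\|_F\le1$, we have $s_2\le2^{-1/2}$ and $\|E\|_F^2\le1-s_1^2$. We first remove the directions in which $x^\star$ can be large, and then truncate what remains.

**Step 1: The fixed points stay near a plane.** For $t\in\mathbb R$, let $w(t)$ solve $w=\sigma(Ew+ts_1u)$. By uniqueness and positive homogeneity, $w(t)$ is a multiple of $w(1)$ or of $w(-1)$. For $t=v^\top x^\star$,

$$
\|x^\star-w(t)\|\le s_2\|x^\star-w(t)\|+\|z\|,
$$

so $\|x^\star-w(t)\|\le2/(1-2^{-1/2})<7$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{v,w(1),w(-1)\}^\perp$. Then $\|Px^\star\|\le7$ for every input.

**Step 2: Truncation.** Let $X\in\mathbb R^{k\times N}$ have the sample's fixed points as its columns, and put

$$
Y=\frac{EPX}{\sqrt{N(1-s_1^2)}} .
$$

Let $g_1\ge g_2\ge\cdots$ be the singular values of $Y$, extended by zeros. Since $\|EPX\|_{S_1}\le\|E\|_F\|PX\|_F$,

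$$
\sum_ig_i\le7. \tag{6}
$$

Let $\Pi_r$ be the orthogonal projection onto the first $\min\{r,\operatorname{rank}Y\}$ left singular vectors of $Y$. Its range lies in the range of $E$. Define

$$
E_r=E(I-P)+\Pi_rEP,\qquad W_r=s_1uv^\top+E_r .
$$

Then $u^\top E_r=0$ and $E_rv=0$. The matrix $E(I-P)$ has rank at most two, because $Ev=0$. Hence $\operatorname{rank}W_r\le r+3$.

The two summands of $E_r$ are orthogonal in the Frobenius inner product. So $\|E_r\|_F\le\|E\|_F$ and $\|W_r\|_F\le1$. Moreover,

$$
\|E_rx\|\le s_2\big(\|(I-P)x\|+\|Px\|\big)\le\sqrt2\,s_1\|x\|,
$$

and therefore

$$
\|E_r\|_{\rm op}^2\le\min\{2s_1^2,\ 1-s_1^2\}\le2/3 .
$$

It follows that $\|W_r\|_{\rm op}=\max\{s_1,\|E_r\|_{\rm op}\}<1$. Replacing $W$ by $W_r$ thus gives a network in $\mathcal H_2^{r+3}$.

**Step 3: The error.** Keep the map $F$ of the original network. The new fixed point is $x'=F(E_rx'+z)$. Put $\Delta=x^\star-x'$ and

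$$
\omega=Ex^\star-E_rx'=E_r\Delta+(I-\Pi_r)EPx^\star .
$$

Since $\omega\perp u$, (4) gives $\|E_r\Delta\|\le\sqrt{2/3}\,\|Q\Delta\|\le\sqrt{2/3}\,\|\omega\|$. Hence $\|\omega\|\le6\|(I-\Pi_r)EPx^\star\|$. A second use of (4) gives

$$
\|\Delta\|\le\frac{6\,\|(I-\Pi_r)EPx^\star\|}{\sqrt{1-s_1^2}} .
$$

Averaging the squares over the sample, we obtain

$$
\rho_r\le6\|(I-\Pi_r)Y\|_F=6\Big(\sum_{i>r}g_i^2\Big)^{1/2}.
$$

**Step 4: Summation.** The remaining estimates are the classical ones of Stechkin. By (6), $g_r\le7/r$, so $\rho_r\le42/\sqrt r$. Grouping the indices dyadically gives $\rho_{2^j}\le6\sum_{l\ge j}2^{l/2}g_{2^l}$. Since $\sum_l2^lg_{2^l}\le2\sum_ig_i\le14$,

$$
\sum_{j\ge0}2^{j/2}\rho_{2^j}\le\frac6{1-2^{-1/2}}\sum_{l\ge0}2^lg_{2^l}\le300.\qquad∎
$$

### A.4 Proof of Lemma 4

**Step 1: Part (a).** If $\|W\|_{\rm op},\|W'\|_{\rm op}\le1-\varepsilon$, subtracting the fixed point equations gives

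$$
\|h_\theta(d)-h_{\theta'}(d)\|\le4\varepsilon^{-2}\|\theta-\theta'\|. \tag{7}
$$

A subset of a ball of radius $\varrho$ in $\mathbb R^\nu$ has a $t$-cover by at most $(1+2\varrho/t)^\nu$ of its own points. Since $\|\theta\|\le\sqrt{k+3}$, part (a) follows. This is the argument of [WB].

**Step 2: A counting principle.** Let $h_\xi$, for $\xi\in\Xi\subset\mathbb R^\nu$, take values in the unit ball. Suppose that for every input $d$ there is a procedure with $R$ rounds of the following kind.

- In each round it selects at most $B$ polynomials in $\xi$ of degree at most $B$, and learns their signs. The selection depends only on $d$ and on earlier answers.
- At the end it outputs a vector $\tilde h_\xi(d)$, determined by $d$ and the answers, that is within $\gamma/4$ of $h_\xi(d)$.

We claim that

$$
\log\mathcal N(\{h_\xi\},\gamma)\lesssim\nu R\log(2RB/\gamma). \tag{8}
$$

After projecting, we may assume $\|\tilde h_\xi(d)\|\le1$. Apply Theorem 2 in each round, to each history of answers. This shows that on any $N'\ge\nu$ inputs there are at most $(8eB^2N'/\nu)^{\nu R}$ output tuples.

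We now use the subsampling argument of Dudley [1978]. Take $M\ge2$ functions $h_\xi$ at pairwise distances greater than $\gamma$. Their approximations have pairwise distances greater than $\gamma/2$, so each pair differs on at least a $\gamma^2/16$ fraction of the sample. By a union bound, some choice of $N'=\nu+\lceil32\gamma^{-2}\log M\rceil$ sample points distinguishes all pairs. Thus $t=(\log M)/\nu$ satisfies

$$
t\le R\log(256eB^2/\gamma^2)+R\log(1+t).
$$

Since $\log(1+t)\le\log(2R)+t/(2R)$, we get $t\le2R\log(512eRB^2/\gamma^2)$. A maximal separated set is a cover, which proves (8).

All rational functions below have denominators that are positive on $\Xi$. Their signs are therefore found by testing their numerators.

Suppose the answers so far express a vector $x$ as a rational function of $\xi$ with a common denominator. Then one more round locates $\pi(y)$, where $y=\phi x$, to within $\gamma/8$. It tests

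$$
\|y\|^2-1,\qquad y_i,\qquad y_i-g,\qquad y_i^2-g^2\|y\|^2
$$

for $i\in[n]$ and for $g$ in a grid of $[-1,1]$ with spacing at most $\gamma/(8\sqrt n)$. These are $O(k^2/\gamma)$ tests, and the degree grows by at most a constant factor.

**Step 3: Part (b).** Take $\xi=\theta$. For $\mathcal I\subset[k]$, let $D_{\mathcal I}$ be the coordinate projection, and put

$$
x_{\mathcal I}=(I-D_{\mathcal I}W)^{-1}D_{\mathcal I}z .
$$

This is rational of degree $O(k)$. Its denominator $\det(I-D_{\mathcal I}W)$ is positive because $\|D_{\mathcal I}W\|_{\rm op}<1$.

In one round, test all $k2^k$ quantities $(Wx_{\mathcal I}+z)_i$. If $\mathcal I=\{i:(Wx_{\mathcal I}+z)_i>0\}$, then $x_{\mathcal I}$ solves (1), so it equals $x^\star$. The support of $x^\star$ is such a set. The answers therefore give a rational formula for $x^\star$. Now (8), with $R=2$ and $B=O(k2^k/\gamma)$, proves (b).

**Step 4: Part (c), away from $s_1=1$.** We may assume $r\le k$. In (3), write $\tilde u=s_1u$ and $E=Y_1Y_2^\top$, where $Y_1,Y_2\in\mathbb R^{k\times r}$ have spectral norm at most one. Use the parameters

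$$
\xi=(\tilde u,v,Y_1,Y_2,U,b,\phi).
$$

Their number is $\nu=k(2r+m+n+3)\lesssim k(m+r)$. On the admissible set, $\|\xi\|\le\sqrt{2k+5}$ and the map $\xi\mapsto\theta$ is 2-Lipschitz.

Put $\gamma=1/k$ and $\varepsilon=1-s_1$. By (7) and the volume bound, the networks with $\varepsilon\ge(4k)^{-2q}$ have a $\gamma$-cover of logarithmic size $O(\nu q\log k)$.

**Step 5: Part (c), near $s_1=1$.** Suppose $\varepsilon<(4k)^{-2q}$. From $s_2^q\le1-s_1^q\le q\varepsilon$ we get

$$
s_2\le2\varepsilon^{1/q}\le\varepsilon^{1/(2q)} .
$$

For $j=\lceil5q\rceil$, (5) then gives $\|x^j-x^\star\|\le2\varepsilon\le\gamma/8$.

We show by induction that $2j$ rounds give a rational formula for $x^j$, with a positive common denominator and all degrees at most $4j$. This holds for $x^0=0$. Given the formula for $x^j$, let $a=Y_1Y_2^\top x^j+z$.

In the first new round, test $\tilde u_i$, $a_i$ and $\tilde u_ia_l-\tilde u_la_i$ for all $i,l$. The answers determine the order, with ties, of the points $-a_i/\tilde u_i$ with $\tilde u_i\ne0$. They therefore determine the list of sets

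$$
\{i:\tilde u_it+a_i>0\},\qquad t\in\mathbb R .
$$

This list has at most $2k+1$ members, and it includes the support of $F(a)$.

For each $\mathcal I$ on the list, put

$$
t_{\mathcal I}=\frac{v^\top D_{\mathcal I}a}{1-v^\top D_{\mathcal I}\tilde u},\qquad x_{\mathcal I}=D_{\mathcal I}(\tilde u\,t_{\mathcal I}+a).
$$

The denominator is at least $1-s_1>0$, and $v^\top x_{\mathcal I}=t_{\mathcal I}$. In the second new round, test every $\tilde u_it_{\mathcal I}+a_i$. If $\mathcal I$ is exactly the set of indices at which this is positive, then $x_{\mathcal I}=F(a)=x^{j+1}$. The support of $F(a)$ has this property.

Passing from $x^j$ to $a$ raises the degrees by at most two, and so does passing from $a$ to $x_{\mathcal I}$. This completes the induction.

We may now apply (8) with $R=2\lceil5q\rceil+1$ and $B=O(k^3)$, using $q\le k$. It gives a cover of logarithmic size $O(\nu q\log k)$. Its union with the cover from Step 4 proves (c). ∎

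### A.5 Proof of Lemma 5

Put $\alpha_j=\beta^{j-1}/(K_1\cdots K_j)$ for $j\le J$. Use the state $(t,x_1,\dots,x_J)$, padded with zero neurons, and the equations

$$
\begin{aligned}
x_j&=\sigma\big(\beta K_j^{-1}V_jx_{j-1}+\alpha_j(U_jd+b_j)\big),\\
t&=\sigma\big((1-\eta)t+\eta\alpha_J^{-1}V_{J+1}x_J+\eta(U_{J+1}d+b_{J+1})\big).
\end{aligned}
$$

The term involving $x_{j-1}$ is absent for $j=1$. For every real $a$, the number $t=\sigma(a)$ solves $t=\sigma((1-\eta)t+\eta a)$. Hence $x_j=\alpha_jw_j$ and $t=f(d)$ form a fixed point. Let $\phi$ send the state to $t\mathbf e_1$. Since $\alpha_j,\eta\le1/K_1$, we have $\|U\|_F,\|b\|\le1$.

The recurrent matrix has the form

$$
W=\begin{pmatrix}1-\eta&g^\top\\0&V\end{pmatrix},\qquad \|g\|\le\frac{\eta K}{\beta^{J-1}}=\frac{\sqrt\eta}2 .
$$

The matrix $V$ has a single block subdiagonal, with $J-1$ blocks of Frobenius norm at most $\beta$. So $\|V\|_{\rm op}\le\beta$ and $\|V\|_F^2\le(J-1)\beta^2$. By Cauchy–Schwarz and $\eta\le1/4$,

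$$
\|W(t,w)\|^2\le\big((1-\eta)^2+2\|g\|^2\big)\Big(t^2+\frac{\|w\|^2}2\Big)+\frac{\|w\|^2}4\le(1-\eta)(t^2+\|w\|^2).
$$

Thus $s_1^2\le1-\eta$, and the fixed point is unique. Setting the first row to zero is a rank-one change, so $s_{i+1}(W)\le s_i(V)$. This proves the bounds on the singular values.

It remains to check the inclusions.

- If $J=1$, then $W$ has rank one and lies in every Schatten unit ball. The case $q=\infty$ is also immediate.
- If $2\le J\le\lceil q/2\rceil<\infty$, then $q>2(J-1)\ge2$. For small enough $\beta$,
$$
\|W\|_{S_q}^q\le1-\frac{\beta^{2(J-1)}}{4K^2}+k\beta^q<1 .
$$
- If $C>1$, then $\|W\|_{S_q}\le1+k\beta\le C$ for small enough $\beta$. ∎

### A.6 Proof of Lemma 6

Put $\kappa=\lfloor k/12\rfloor$. Assumption 2 gives $p\asymp k(k+m)$.

(a) Scale the set $\mathcal X$ from Theorem 3 into the ball of radius $1/8$. Fix a labeling. Since $\mathcal X$ is finite, there are affine functions $a_1,\dots,a_\kappa$ whose maximum is at least $1$ at the points labeled $0$, and at most $0$ at the points labeled $1$. Then

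$$
f(d)=\sigma\Big(1-\sum_l\sigma(a_l(d))\Big)
$$

fits the labeling.

(b) In view of (a), it suffices to shatter $\gtrsim k^2\log k$ points. Take $\mathcal X\subset\mathbb R^4$ as above, and form the groups $\mathcal X+g\mathbf e_1$ for $g\in[\kappa]$. A point $w$ in their union is supplied as the input $w/(\kappa+1)$, padded with zeros.

For $j\in[\kappa]$, let $\omega_j=w_1-j+\frac12$. Apply $\sigma$ to the five affine functions

$$
\omega_j,\qquad \omega_j+\tfrac18,\qquad \omega_j+w_2,\qquad \omega_j+w_3,\qquad \omega_j+w_4 .
$$

They form a basis of the affine functions on $\mathbb R^4$. All five are positive on the groups $g\ge j$ and negative on the other groups. Linear combinations of these $5\kappa$ neurons therefore realize any function that is affine on each group.

A second layer of $\kappa$ neurons can thus run construction (a) independently on every group. The size is $6\kappa+1$, and $\kappa|\mathcal X|\gtrsim k^2\log k$ points are shattered.

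(c) Let $m'=\max\{\kappa,m-1\}$. We use $m'\kappa r\tau\gtrsim pr\tau$ inputs, indexed by

$$
(i,l,j)\in[m']\times[\kappa]\times\{0,\dots,r\tau-1\}.
$$

**Step 1: Addresses.** If $m'=m-1$, take $d=\frac12(3^{-j}\mathbf e_i,\ l/\kappa)$, and let the first layer be one zero neuron. Otherwise $m'=\kappa$, and we take

$$
d=\tfrac12\Big(\frac{s}{2\kappa+1},\ \frac l\kappa,\ 0,\dots,0\Big),\qquad s=2i+3^{-j}.
$$

For $i'\in[\kappa]$, the expression

$$
\sigma(s-2i')-2\sigma(s-2i'-1)+\sigma(s-2i'-2)
$$

equals $3^{-j}$ if $i'=i$, and zero otherwise. These $3\kappa$ neurons form the first layer. In both cases, $\chi=3^{-j}\mathbf e_i\in\mathbb R^{m'}$ and $l$ are linear functions of the input and the first layer.

**Step 2: Lookup.** Store vectors $a_1,\dots,a_\kappa\in[0,1]^{m'}$. For each $l'\in[\kappa]$, the second layer contains

$$
\sigma(a_{l'}^\top\chi+l-l')\quad\text{and}\quad\sigma(a_{l'}^\top\chi+l-l'-1).
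$$

Their difference is $1$ for $l'<l$, is $3^{-j}a_{l,i}$ for $l'=l$, and is $0$ for $l'>l$. A single neuron in the third layer sums the differences and subtracts $l-1$. It outputs $\zeta_0=3^{-j}a_{l,i}$.

**Step 3: Extraction.** For a positive integer $B$, let $\Lambda_B(\zeta)=\operatorname{dist}(B\zeta,2\mathbb Z)$. Then $\Lambda_B\circ\Lambda_{B'}=\Lambda_{BB'}$. On $[0,1]$,

$$
\Lambda_B(\zeta)=\sigma(B\zeta)+2\sum_{t=1}^{B-1}(-1)^t\sigma(B\zeta-t).
$$

After $\tau$ further layers of $3^r$ neurons each, the number

$$
\zeta=\Lambda_{3^{r\tau}}(\zeta_0)=\Lambda_{3^{r\tau-j}}(a_{l,i})
$$

is therefore a linear function of the last layer.

The map $\Lambda_3$ sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. By taking successive preimages, we can choose $a_{l,i}$ so that each of its first $r\tau$ iterates under $\Lambda_3$ lies in a prescribed one of these two intervals. The output $\sigma(1-\sigma(2-3\zeta))$ is $0$ on the first interval and $1$ on the second. So every labeling is fitted.

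**Step 4: Size and weights.** There are $\tau+4$ hidden layers and at most $5\kappa+3^r\tau+3\le k$ neurons. The numbers $K_1,K_2,K_3$ are at most $p^{O(1)}$, and every later $K_j$ is at most $6\cdot9^r$. Hence $\log K\lesssim r\tau+\log p$. ∎

### A.7 Proof of Theorem 4

**Step 1: Chaining.** We use a standard form of generic chaining [Talagrand, 2021]. Let $\mathcal T_0,\mathcal T_1,\dots$ be finite sets of maps into the unit ball. Suppose $\log|\mathcal T_j|\le H_j$, where $H_j$ is nondecreasing and $H_j\ge j+1$. Then

$$
\sqrt N\,\mathcal R_S(\ell\circ\mathcal H)\lesssim\sqrt{H_0}+\sup_{h\in\mathcal H}\sum_{j\ge0}\sqrt{H_{j+1}}\,\operatorname{dist}_S(h,\mathcal T_j). \tag{9}
$$

To verify this, put $\mathcal T_{-1}=\{0\}$ and

$$
Z_h=N^{-1/2}\sum_i\epsilon_i\big(\ell(h(d_i),y_i)-\ell(0,y_i)\big).
$$

Fix $t\ge3$. By Hoeffding's inequality and a union bound, the inequalities

$$
Z_g-Z_{g'}\le t\sqrt{H_j}\,\|g-g'\|_S\qquad(j\ge0,\ g\in\mathcal T_j,\ g'\in\mathcal T_{j-1})
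$$

all hold outside an event of probability at most $\sum_je^{-(t^2/2-2)H_j}\le2e^{2-t^2/2}$. If the right side of (9) is finite, the nearest points to $h$ in $\mathcal T_j$ converge to $h$. Telescoping along them and integrating over $t$ proves (9).

Below, $C_1$ is a large absolute constant.

**Step 2: Upper bounds in (ii) and (iii).** Take $2^{-j}$-covers from Lemma 4(b), with $H_j=C_1p(k+j)$. Then (9) gives $\operatorname{cap}(\mathcal H_\infty)\lesssim pk$. Every class in the theorem is contained in $\mathcal H_\infty$. This proves the upper bound in (iii), and in (ii) when $q\log k>k$.

If $q\log k\le k$, let $\mathcal T_0$ be the cover from Lemma 4(c) with $r=k$. For $j\ge1$, let $\mathcal T_j$ be a $2^{-j}/k$-cover from Lemma 4(b). Take $H_0=C_1pq\log k$ and $H_j=C_1p(k+j)$ for $j\ge1$. The right side of (9) is then $O(\sqrt{pq\log k}+\sqrt{p/k})$, as required.

**Step 3: Upper bound in (i).** Since $\mathcal H_q\subset\mathcal H_2$, we may take $q=2$. Let $j_*=\lceil\log_2k\rceil$.

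- For $j\le j_*$, let $\mathcal T_j$ be the $1/k$-cover of $\mathcal H_2^{2^j+3}$ from Lemma 4(c), with $H_j=C_1k(m+2^j)\log k$.
- For $j>j_*$, let $\mathcal T_j$ be a $2^{-j}$-cover from Lemma 4(b), with $H_j=C_1p(k+j)$.

For $j<j_*$, we have $\sqrt{H_{j+1}}\lesssim2^{j/2}\sqrt{km\log k}$ and $\operatorname{dist}_S(h,\mathcal T_j)\le\rho_{2^j}+1/k$. By Lemma 3, these terms of (9) sum to at most a constant times

$$
\sqrt{km\log k}\,\sum_{j<j_*}2^{j/2}\big(\rho_{2^j}+1/k\big)\lesssim\sqrt{km\log k}.
$$

At $j=j_*$ the rank constraint is vacuous. So $\operatorname{dist}_S(h,\mathcal T_j)\le2^{1-j}$ for all $j\ge j_*$, and these terms sum to $O(\sqrt{p/k})=O(\sqrt{k+m})$. Finally, $H_0\lesssim km\log k$. Hence $\operatorname{cap}(\mathcal H_2)\lesssim km\log k$.

**Step 4: Lower bounds.** In each case we embed the networks of Lemma 6 using Lemma 5.

- For (i), use Lemma 6(a).
- For (ii) with $2\le J\le4$, use Lemma 6(b).
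- For (ii) with $J\ge5$, use Lemma 6(c) with $\tau=\min\{J-4,\lfloor k/12\rfloor\}$ and $r=\lfloor\log_3(k/(4\tau))\rfloor\ge1$. Then $\tau\asymp J$ and $r\asymp\log(ek/J)$.
- For (iii), use Lemma 6(c) with $r=1$ and $\tau=\lfloor k/12\rfloor$.

The middle inequality in (ii) is Lemma 1(a). ∎

### A.8 Proof of Theorem 5

Apply (9) to the $2^{-j}$-covers from Lemma 4(a). Since $\lambda\ge\log p$, this gives $\operatorname{cap}\lesssim p\lambda$. Theorem 4 gives $\operatorname{cap}\lesssim pk$.

For the lower bounds, the matrix in Lemma 5 has $1-s_1\ge\eta/2$. It therefore satisfies $s_1\le L_x$ whenever $\log(2/\eta)\le\lambda$. Let $C_2\ge1$ be a large absolute constant, and put $c_0=2C_2$.

For $\mathcal H(\infty,1,L_x)$, use Lemmas 5 and 6(c) with

$$
r=1,\qquad \beta=\tfrac12,\qquad \tau=\big\lfloor\min\{\lambda/c_0,\ k/12\}\big\rfloor\ge1 .
$$

Then $\log(2/\eta)\le C_2(\tau+\log p)\le\lambda$. The number of shattered points is $\gtrsim p\min\{\lambda,k\}$.

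For $\mathcal H(2,2,L_x)$ with $\lambda\le\sqrt k$, take

$$
r=\big\lfloor\log_3(\sqrt k/4)\big\rfloor,\qquad \beta=k^{-1/2},\qquad \tau=\Big\lfloor\frac{\lambda}{c_0\log k}\Big\rfloor\in[1,\sqrt k].
$$

Then $3^r\tau\le k/4$ and $\|W\|_F^2\le1+(\tau+3)/k\le2$. Also $\log(2/\eta)\le C_2(\tau\log k+\log p)\le\lambda$. The number of shattered points is $\gtrsim pr\tau\gtrsim p\lambda$. ∎

### A.9 Proof of Corollary 1

We show that

$$
\mathcal H(\infty,1,1-4k\mu)\subset\mathcal H_{\rm MON}(\mu)\subset\mathcal H(\infty,1,1-\mu^2/32).
$$

Since $4k\le p$, Theorem 5 applies to both outer classes with $\lambda\asymp\log(1/\mu)$, and the corollary follows.

For the second inclusion, $\|G\|_{\rm op}\le4$ and $x^\top Gx\ge\mu\|x\|^2$. Therefore

$$
\|I-\alpha G\|_{\rm op}^2\le1-2\alpha\mu+16\alpha^2=1-\mu^2/16\le(1-\mu^2/32)^2 .
$$

For the first inclusion, let $\|W\|_{\rm op}\le1-4k\mu$ and put $G=(I-W)/(4k)$. Let $G_s$ and $G_a$ be the symmetric and antisymmetric parts of $G$. Then $\mu I\preceq G_s\preceq I/(2k)$. Choose

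$$
A=(G_s-\mu I)^{1/2},\qquad B=-G_a/2,
$$

and divide $U$ and $b$ by $4k$. These choices give $G=\mu I+A^\top A-B+B^\top$. The squared Euclidean norm of the new parameters is at most $\frac12+\frac1{64k}+\frac1{8k^2}<1$.

Finally, for every $t>0$, the equation $x=\sigma(x-tw)$ is equivalent to $x\ge0$, $w\ge0$ and $x^\top w=0$. Apply this to $w=(I-W)x-Ud-b$, once with $t=1$ and once with $t=\alpha/(4k)$. The two networks therefore have the same fixed point. ∎
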